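# A Second-Order Truncation Scheme for Bounded TBLMI Problems with Piecewise Analytic Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a linear cost under an infinite-dimensional Toeplitz Block LMI (TBLMI), with a prescribed bound on the unknowns and on the derivative of the Lyapunov matrix. The truncation theorem of Vernerey, Riedinger and Daafouz approximates the solution by banded operators. It gives no rate and does not guarantee that the approximation is feasible. We cut the period into finitely many arcs, fold each arc into a periodic signal, and band the folded problem. When the entries are piecewise analytic and the problem is strictly feasible, suitable arcs and folds give a semidefinite program with $O(N)$ unknown phasors. For large $N$, its solutions satisfy the infinite-dimensional inequality and are optimal up to $O(N^{-2})$. Their Lyapunov matrices converge in operator norm to the set of optimal ones. No uniqueness, strong convexity or further smoothness of the solution is assumed. In the worst case, feasible banded unknowns cannot beat order $N^{-1}$, and no family of unknowns with $O(N)$ sign changes can beat the exponent 2. The rate is exponential when an optimal solution is analytic on each arc, which we verify for LQR and $H_\infty$ state feedback with positive definite weights. The arcs are explicit in these two problems; in general we prove their existence. For merely bounded entries, a penalized variant remains consistent, without a rate.

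## I. Introduction

Harmonic modeling turns a linear time-periodic system into a time-invariant system of infinite dimension [3]. Lyapunov and Riccati equations can be solved in this setting [4], and robust control specifications become LMIs between Toeplitz Block (TB) operators [1], [2]. A designer who replaces such a TBLMI by a finite program needs to know whether the computed solution satisfies the original inequality, and how many phasors a given accuracy requires.

The basic consistency result is due to Vernerey, Riedinger and Daafouz [1, Theorem 12], following [2], and is implemented in [5]. The entries are banded at order $p$, the unknown is banded at order $q$, and the inequality is truncated at order $r$. They assume that the original problem and three auxiliary problems have unique solutions, continuous with respect to the entries. The conclusion is that suitable $p,q,r$ recover the solution to any accuracy in operator norm. No rate is given, and the finite solution may violate the original inequality. The proof also uses operator-norm convergence of the banded entries, which cannot hold for a discontinuous entry.

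In the time domain, the closest results are those of Bampou and Kuhn [6] on continuous linear programs and of Ahmadi and El Khadir [7] on time-varying semidefinite programs. For polynomial data, they obtain feasible polynomial solutions, piecewise polynomial in [6], whose costs converge under strict feasibility. Second-order discretizations are known for strongly convex and for linear differential inclusions [8], [9], and for coercive optimal control problems [10]. A general TBLMI has none of these structures. It couples a matrix, its derivative and further unknowns through time-varying constraints, and its optimal solution can oscillate infinitely often.

This paper replaces the banded scheme by a folded one. We assume throughout that the problem is feasible and includes a bound on the unknowns and on the derivative of the Lyapunov matrix. We prove the following.

- For every strictly feasible problem with piecewise analytic entries, there are arcs and folds, independent of $N$, for which the scheme of order $N$ returns feasible solutions with cost error $O(N^{-2})$. The Lyapunov matrices converge in operator norm to the optimal set (Theorem 6). Feasible banded unknowns can have an error of order $N^{-1}$ even for entries of degree one (Section VI-C).
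- On this class, the exponent 2 cannot be improved by any unknowns with $O(N)$ sign changes, such as splines or rational functions with free knots or poles (Theorem 8).
- For LQR with piecewise analytic entries and positive definite weights, the operator-norm error is exponentially small in $N$. If the derivative of the Riccati solution jumps, every $q$-banded operator has an error of order at least $1/q$ (Section VI-A).
- For arbitrary bounded entries, a penalized variant gives the operator-norm consistency of [1] without uniqueness, continuity or strict feasibility assumptions (Theorem 7).

Smoothing a feasible solution with a positive kernel and mixing it with a strictly feasible one, as in [7], gives only first order, because the constraint moves during the averaging. We attach to each point of the solution a velocity that follows the constraint, and add the corresponding term to the average. For this correction to respect the relation between $P$ and $\dot P$, the $P$-component of the velocity must be Lipschitz. We construct it by combining curve selection with the finiteness principle of Fefferman and Shvartsman [13]. Lipschitz fields tangent to analytic families of sets are familiar from the stratification theory of Mostowski and Parusiński [12], which motivated this step. The cosine substitution, graded changes of variable and Jackson kernels are classical [11].

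Section II collects the results we use, and Section III states the problem. Section IV constructs the velocities. Section V defines the finite problem and proves the error bounds and their optimality. Section VI gives examples.

**Notations:** $A^\top$ is the transpose, $\mathsf j$ the imaginary unit, $Id$ the identity matrix and $\mathcal I$ the identity on $\ell^2$. The Euclidean and spectral norms are written $|\cdot|$, and $\|\cdot\|_\infty$ is the essential supremum. For a symmetric matrix or operator $M$ and a scalar $\eta$, $M\le\eta$ means that $M$ is at most $\eta$ times the identity. A dot is a time derivative; a prime is the derivative with respect to the argument of the function. A function is analytic on a compact interval if it agrees in the interior with a function analytic on a neighborhood, which then defines its endpoint values. Positive constants $C,\kappa$ and those in $O(\cdot)$ may depend on the problem and on the arcs and folds, but never on $N$.

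## II. Preliminaries

### A. Toeplitz Block operators

For a bounded periodic matrix function $M$, let $\mathcal T(M)$ be the TB operator formed from its phasors, that is, its Fourier coefficients. It is unitarily equivalent to multiplication by $M$ on $L^2$. Hence
$$\|\mathcal T(M)\|_{\ell^2}=\|M\|_\infty,\qquad \mathcal T(M)\le\eta\iff M(t)\le\eta\ \text{ a.e.},\tag{1}$$
the equivalence being for symmetric $M$. The average trace $tr_0\,\mathcal T(M)$ is the mean of $\operatorname{tr}M$.

We write $M_{b(p)}$ for the Fourier sum of $M$ of order $p$. If $M$ is periodic and analytic, then $\|M-M_{b(p)}\|_\infty\le Ce^{-\kappa p}$. Positivity of a banded operator has an exact finite description.

**Theorem 1** (matrix Fejér–Riesz theorem, see [16]). *A Hermitian $\ell\times\ell$ function $M(\theta)=\sum_{|k|\le d}M_ke^{\mathsf jk\theta}$ is positive semidefinite for all $\theta$ if and only if there is a positive semidefinite block matrix $(G_{ij})_{0\le i,j\le d}$ with $M_k=\sum_{j-i=k}G_{ij}$ for all $k$.*

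### B. Lipschitz selections and definable functions

**Theorem 2** ([13, Theorem 1.1]). *Let $F$ assign a nonempty compact convex subset of $\mathbb R^n$ to each point of a metric space. Suppose that its restriction to every set of at most $2^n$ points has a $\lambda$-Lipschitz selection. Then $F$ has a $\gamma_n\lambda$-Lipschitz selection, where $\gamma_n$ depends only on $n$.*

We call a set or map *definable* if it is definable in the structure $\mathbb R_{\rm an}$, that is, globally subanalytic. We use three facts from [14], [15].

- **(D1)** A set given by a first-order formula involving real polynomials and analytic functions restricted to compact intervals is definable. Definable sets are Borel.
- **(D2)** A definable family of nonempty sets has a definable selection.
- **(D3)** For small $s>0$, a definable function $f:(0,\epsilon)\to\mathbb R$ is the sum of a convergent series $\sum_{i\ge i_0}a_is^{i/e}$, with $i_0\in\mathbb Z$ and $e$ a positive integer.

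Differentiating this series gives, as $s\to0^+$,
$$|sf'(s)|\le C|f(s)|,\qquad\text{and, if $f$ is bounded,}\quad sf'(s)\to0,\quad s^2f''(s)\to0.\tag{2}$$

## III. Framework

### A. The optimization problem

The unknowns of a TBLMI are a Lyapunov operator $\mathcal P=\mathcal T(P)$, possibly further TB operators, and possibly real constants. With $\mathcal N=Id\otimes\operatorname{diag}(\mathsf j\omega k)$ and $\omega=2\pi/T$, the term $-\mathcal N^*\mathcal P-\mathcal P\mathcal N$ is $\mathcal T(\dot P)$ [1].

Let $x\in\mathbb R^n$ collect the constants and the coordinates of $P$ in a Frobenius-orthonormal basis. Let $u$ collect the coordinates of $\dot P$ and of the other unknowns. Then $\dot x=Eu$ for a constant matrix $E$.

**Definition 1.** A *trajectory* is a $T$-periodic function $w=(x,u)$ with values in $\mathbb R^\nu$, such that $u\in L^\infty$, $x$ is Lipschitz and $\dot x=Eu$ a.e.

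After all the constraints, including $\mathcal P\ge0$, are placed on a block diagonal, the TBLMI reads $\mathcal L(w)\le0$, where
$$\mathcal L(w):=\mathcal T\big(L(\cdot,w(\cdot))\big),\qquad L(t,w):=L_0(t)+\sum_{i=1}^\nu w_iL_i(t).\tag{3}$$
The *coefficients* $L_i$ are real symmetric $\ell\times\ell$ matrix functions, polynomial in the entries of the system. For a constant vector $c$, we consider
$$\textbf{COP:}\qquad \hat J:=\inf\Big\{J(w):=\frac1T\int_0^Tc^\top w\,dt\ :\ w\text{ a trajectory},\ \mathcal L(w)\le0\Big\}.$$
This includes the costs $\pm tr_0\,\mathcal P$, the $H_2$ cost and the $H_\infty$ level of [1].

**Assumption 1.** The coefficients belong to $L^\infty$, COP is feasible, and for some $R>0$ one diagonal block of $L$ is
$$-\begin{pmatrix}R&w^\top\\ w&R\,Id\end{pmatrix}.$$

The largest eigenvalue of this block is $|w|-R$. If a problem has an optimal trajectory, adding the block with $R$ large preserves the optimal value and creates no new optimal solution.

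We call COP *strictly feasible* if $\mathcal L(w^\circ)\le-\mu$ for some trajectory $w^\circ$ and some $\mu>0$. An *arc* is a compact time interval. The coefficients are *piecewise analytic* if $[0,T]$ is a finite union of arcs on which they are analytic. Square, triangular and sawtooth entries are allowed.

### B. Distance to the optimal set

For a trajectory $w$, let $\operatorname{dist}(w)$ be the infimum of $\|x-\hat x\|_\infty$ over all optimal trajectories $(\hat x,\hat u)$. By (1), it bounds the operator-norm distance from $\mathcal P$ to the set of optimal Lyapunov operators. Put
$$\Omega(\epsilon):=\sup\{\operatorname{dist}(w):\ \mathcal L(w)\le0,\ J(w)\le\hat J+\epsilon\}.$$

**Theorem 3.** *Under Assumption 1, COP has an optimal solution. Let $(w_k)$ be trajectories, bounded in $L^\infty$, with $\limsup J(w_k)\le\hat J$ and $L(t,w_k(t))\le v_k(t)$ a.e., where $v_k\to0$ in $L^1$. Then $\operatorname{dist}(w_k)\to0$. In particular, $\Omega(\epsilon)\to0$ as $\epsilon\to0$.*

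*Proof.* Every subsequence has a further subsequence along which $x_k$ converges uniformly and $u_k$ converges weakly-$*$. The limit $w$ is a trajectory with $J(w)\le\hat J$. For every vector $y$ and every interval $I$, passing to the limit gives $\int_Iy^\top L(t,w(t))y\,dt\le0$. Hence $w$ is feasible, and therefore optimal. This proves the convergence. Existence follows by taking a minimizing sequence. ∎

## IV. Velocities Along Feasible Trajectories

### A. Regular arcs

**Definition 2.** Let $0<\alpha<1$, let the coefficients be analytic on an arc $I$, and let $d(s)$ be the distance from $s$ to the endpoints of $I$. The arc is *$\alpha$-regular* if there is a constant $C$ with the following property. For each feasible trajectory $w$, there is a measurable map $V=(V^x,V^u)$ from the interior of $I$ to $\mathbb R^\nu$, with $V^x$ locally Lipschitz, such that for almost every $s$
$$|V(s)|\le Cd(s)^{\alpha-1},\qquad|\dot V^x(s)|\le Cd(s)^{\alpha-2},\tag{4}$$
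$$L\big(t,w(s)+(t-s)V(s)\big)\le Cd(s)^{\alpha-2}(t-s)^2\quad\text{whenever }|t-s|\le d(s)/2.\tag{5}$$

The exponents are negative, so regularity passes to subarcs. It is also preserved when $\alpha$ decreases.

**Theorem 4.** *Under Assumption 1, if the coefficients are piecewise analytic, then $[0,T]$ has a finite partition into $\alpha$-regular arcs for some $\alpha\in(0,1)$. The partition and $\alpha$ depend only on $L$ and $E$.*

*Proof.* We first show that every time $\tau$ is the left endpoint of a regular arc. Translate $\tau$ to $0$, so that the coefficients are analytic on some $[0,\rho_0]$. Put $k=2^n$ and $\Lambda=|E|R$.

*Step 1: finite configurations.* For $0<s\le\rho_0/2$, a *configuration of scale $s$* is a list of $k$ pairs $(s_i,w_i)$, repetitions allowed. Here each $w_i=(x_i,u_i)$ is a point of $\mathbb R^\nu$, and we require
$$2^{-k}s\le s_i\le s,\qquad L(s_i,w_i)\le0,\qquad|x_i-x_j|\le\Lambda|s_i-s_j|.$$
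Call the configuration *$b$-good* if there are vectors $V_i=(V_i^x,V_i^u)$ such that, for all $i,j$,
$$\begin{aligned}
s|V_i|&\le b,\\
s^2L\big(t,w_i+(t-s_i)V_i\big)&\le b(t-s_i)^2\quad\text{whenever }|t-s_i|\le s_i/2,\\
s^2|V_i^x-V_j^x|&\le b|s_i-s_j|.
\end{aligned}\tag{6}$$
Let $\beta(s)$ be the minimum of $1$ and the infimum of those $b>0$ for which all configurations of scale $s$ are $b$-good. By (D1), $\beta$ is definable. We claim that $\beta(s)\to0$ as $s\to0^+$.

Otherwise $\beta$ has a positive limit, by (D3). There is then a fixed $b>0$ such that, for every small $s$, some configuration of scale $s$ is not $b$-good. By (D2), choose it definably, as $(s_i(s),w_i(s))$.

Since $2^{-k}\le s_i(s)/s\le1$, (D3) shows that $s_i'(s)$ has a positive finite limit. So $s_i$ is invertible near $0^+$. The curve $y_i:=w_i\circ s_i^{-1}$ is definable and bounded by $R$, and
$$L(t,y_i(t))\le0\quad\text{for all small }t>0.$$
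Take $V_i:=y_i'(s_i(s))=w_i'(s)/s_i'(s)$. By (2), $s|V_i|\to0$. Also by (2), $y_i''=o(s^{-2})$ uniformly on $[s_i/2,3s_i/2]$, so on this interval
$$|w_i+(t-s_i)V_i-y_i(t)|\le o(s^{-2})(t-s_i)^2.$$
Since $L$ is affine in $w$ with bounded coefficients, the first two inequalities of (6) hold for small $s$. For the third, write
$$V_i^x-V_j^x=\frac{(x_i-x_j)'}{s_i'}-\frac{x_j'\,(s_i-s_j)'}{s_i's_j'}.$$
Apply (2) to $s_i-s_j$ and to the coordinates of $x_i-x_j$ and $x_j$. This gives
$$|V_i^x-V_j^x|\le\frac Cs|x_i-x_j|+o(s^{-2})|s_i-s_j|\le\Big(\frac{C\Lambda}s+o(s^{-2})\Big)|s_i-s_j|.$$
Thus the chosen configuration is $b$-good for small $s$, a contradiction.

So $\beta\to0$. By (D3), there are a rational $\alpha\in(0,1)$ and $\rho>0$ such that $\beta(s)<s^\alpha<1$ on $(0,\rho]$. Every configuration of scale $s\le\rho$ is therefore $s^\alpha$-good.

*Step 2: selection along a trajectory.* Let $w$ be feasible, so that $x$ is $\Lambda$-Lipschitz. The set $\mathcal M$ of $s\in(0,\rho]$ with $L(s,w(s))\le0$ has full measure. For $s\in\mathcal M$, let $F(s)$ be the set of $V\in\mathbb R^\nu$ such that $|V|\le s^{\alpha-1}$ and
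$$L\big(t,w(s)+(t-s)V\big)\le s^{\alpha-2}(t-s)^2\quad\text{whenever }|t-s|\le s/2.$$
This set is compact and convex. It is nonempty by Step 1, applied to one repeated pair. Let $F^x(s)\subset\mathbb R^n$ be its projection, and give $\mathcal M$ the metric
$$\varrho(s_1,s_2):=|s_1^{\alpha-1}-s_2^{\alpha-1}|.$$

Take at most $k$ points of $\mathcal M$ and sort them. Split them into groups wherever the ratio of two consecutive points exceeds $2$. A group with largest element $\bar s$, together with the values of $w$, gives a configuration of scale $\bar s$. Step 1 provides $V_i\in F(s_i)$ such that, within the group,
$$|V_i^x-V_j^x|\le\bar s^{\,\alpha-2}|s_i-s_j|\le\frac{\varrho(s_i,s_j)}{1-\alpha}.$$
If $s_i<s_j$ lie in different groups, then $s_j>2s_i$, and
$$|V_i^x-V_j^x|\le2s_i^{\alpha-1}\le\frac{2\varrho(s_i,s_j)}{1-2^{\alpha-1}}.$$
Theorem 2 now gives a $\varrho$-Lipschitz selection $V^x$ of $F^x$, with a constant depending only on $n$ and $\alpha$. It extends by continuity to $(0,\rho]$ and satisfies $|\dot V^x(s)|\le Cs^{\alpha-2}$ a.e.

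For $s\in\mathcal M$, let $V^u(s)$ be the vector of least norm with $(V^x(s),V^u(s))\in F(s)$. It is a definable function of $(s,w(s),V^x(s))$, hence measurable in $s$. Since $d(s)\le s$ on $[0,\rho]$, this arc is $\alpha$-regular.

*Step 3: a finite partition.* By time reversal, every $\tau$ is also the right endpoint of a regular arc. Finitely many of the resulting open intervals $(\tau-\rho_\tau,\tau+\rho_\tau)$ cover $\mathbb R/T\mathbb Z$. Partition at their centers, at their endpoints and at $0$. Each arc obtained is a subarc of a regular arc. Take the smallest of the finitely many exponents. ∎

### B. Folding an arc

The bounds (4) and (5) blow up at the ends of an arc. A graded change of time removes this.

**Definition 3.** For an arc $I=[\tau_-,\tau_+]$ and an integer $m\ge1$, put
$$\phi(\theta):=\tau_-+(\tau_+-\tau_-)\frac{\int_0^\theta\sin^{2m-1}\sigma\,d\sigma}{\int_0^\pi\sin^{2m-1}\sigma\,d\sigma}.\tag{7}$$
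The *fold* of a function $f$ on $I$ is $f^\phi:=f\circ\phi$.

The map $\phi$ is an even trigonometric polynomial of degree $2m-1$, and it maps $[0,\pi]$ increasingly onto $I$. A fold is even and $2\pi$-periodic. If $f$ is analytic on $I$, then $f^\phi$ is analytic everywhere.

**Property 1.** *Let $I$ be $\alpha$-regular and $m\alpha\ge1$. For every feasible trajectory $w$, there is an odd $2\pi$-periodic function $W=(W^x,W^u)$ with $\|W\|_\infty\le C$ and $W^x$ $C$-Lipschitz such that, for almost every $\sigma$ and all $|\delta|\le\pi$,*
$$L\big(\phi(\sigma+\delta),\,w^\phi(\sigma)+W(\sigma)\sin\delta\big)\le C\delta^2.\tag{8}$$

*Proof.* Take $W:=\phi'V^\phi$ and write $h:=|\sin\sigma|$. The distance $d(\phi(\sigma))$ lies between two positive multiples of $h^{2m}$. Moreover, $|\phi'(\sigma)|\le Ch^{2m-1}$ and $|\phi''(\sigma)|\le Ch^{2m-2}$. So (4) gives
$$|W(\sigma)|\le Ch^{2m\alpha-1}\le Ch,\qquad|(W^x)'(\sigma)|\le Ch^{2m\alpha-2}\le C.$$
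In particular, $W^x$ tends to zero at multiples of $\pi$ and extends to a Lipschitz function on $\mathbb R$.

Put $s=\phi(\sigma)$ and $t=\phi(\sigma+\delta)$. If $|\delta|\le c_0h$, with $c_0>0$ small and fixed, then
$$|t-s|\le Ch^{2m-1}|\delta|\le d(s)/2,\qquad|t-s-\phi'(\sigma)\sin\delta|\le Ch^{2m-2}\delta^2.$$
Both the right side of (5) and $|(t-s)V(s)-W(\sigma)\sin\delta|$ are then at most $Ch^{2m\alpha-2}\delta^2\le C\delta^2$. This gives (8).

If $|\delta|>c_0h$, then $|W(\sigma)\sin\delta|\le C\delta^2$ and $|t-s|\le C(h+|\delta|)|\delta|\le C\delta^2$. Now (8) follows from $L(s,w(s))\le0$ and the Lipschitz continuity of the coefficients on $I$. ∎

## V. Solving the Infinite-Dimensional Problem at Second Order

We first define the finite problem. We then approximate an arbitrary feasible trajectory and deduce the error bounds. In Sections V-A and V-B, we fix an integer $m\ge1$ and a finite partition of $[0,T]$ into arcs on which the coefficients are analytic.

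### A. Folded truncation of a TBLMI

Let $\mathbb W_N$ be the space of trajectories for which, on each arc, $u^\phi$ is a trigonometric polynomial of degree at most $N$. Since $(x^\phi)'=\phi'Eu^\phi$, the fold $x^\phi$ has degree at most $N+2m-1$. An element of $\mathbb W_N$ is determined by $x(0)$ and $O(N)$ phasors, subject to the linear condition $x(T)=x(0)$.

The error made by banding the folded coefficients is measured by
$$\varepsilon_N:=\max_{\rm arcs}\Big(\|L_0^\phi-(L_0^\phi)_{b(N)}\|_\infty+(R+1)\sum_{i\ge1}\|L_i^\phi-(L_i^\phi)_{b(N)}\|_\infty\Big)\le Ce^{-\kappa N}.\tag{9}$$
Any upper bound with exponential decay can be used in its place. For $\eta\le1$, let $\mathbf{COP}_N(\eta)$ be the problem of minimizing $J$ over $\mathbb W_N$ subject to
$$(L_0^\phi)_{b(N)}+\sum_{i\ge1}w_i^\phi\,(L_i^\phi)_{b(N)}\le\eta-\varepsilon_N\qquad\text{for all }\theta,\text{ on each arc}.\tag{10}$$
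By Theorem 1, this is a finite semidefinite program, with one matrix inequality of size $\ell(2N+2m)$ per arc.

**Property 2.** *If $w\in\mathbb W_N$ satisfies (10), then $\mathcal L(w)\le\eta$. If $w\in\mathbb W_N$ and $\mathcal L(w)\le\eta-2\varepsilon_N$, then $w$ satisfies (10). When $\mathbf{COP}_N(\eta)$ is feasible, its minimum is attained.*

*Proof.* The block in Assumption 1 has constant coefficients, so banding does not change it. Either hypothesis therefore gives $|w|\le R+1$. On this ball, the left side of (10) differs from $L(\phi,w^\phi)$ by at most $\varepsilon_N$. The first two claims follow from (1) and the continuity of the folds. The feasible set is closed and bounded in $\mathbb W_N$, which gives the third. ∎

### B. Smoothing a feasible trajectory

Let $K$ be a Jackson kernel [11] of degree at most $N-1$. It is an even nonnegative trigonometric polynomial with
$$\int_{-\pi}^\pi K=1,\qquad\int_{-\pi}^\pi\delta^2K(\delta)\,d\delta\le CN^{-2}.$$
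Put $K_1(\delta):=K(\delta)\sin\delta$ and $(K*f)(\theta):=\int_{-\pi}^\pi K(\delta)f(\theta-\delta)\,d\delta$, and define $K_1*f$ likewise. Since $\int K_1=0$, every Lipschitz function $H$ on $\mathbb R$ satisfies
$$\|K_1*H\|_\infty\le CN^{-2}\operatorname{Lip}(H).\tag{11}$$

**Property 3.** *Let $f,g$ be $2\pi$-periodic and bounded by $C$, with $f$ even. Put $\tilde f:=K*f+K_1*g$ and $F(\theta):=\int_0^\theta\phi'f$. Then, uniformly for $|\theta|\le\pi$,*
$$\int_0^\theta\phi'\tilde f=(K*F)(\theta)+O(N^{-2}),\qquad\int_0^\pi\phi'\tilde f=\int_0^\pi\phi'f+O(N^{-2}).\tag{12}$$

*Proof.* With $\sigma=\theta-\delta$, we have $\phi'(\theta)=\phi'(\sigma)+\phi''(\sigma)\sin\delta+O(\delta^2)$. Therefore
$$\phi'\tilde f=K*(\phi'f)+K_1*(\phi''f+\phi'g)+O(N^{-2}).$$
Integrate from $0$ to $\theta$. The first term gives $(K*F)(\theta)-(K*F)(0)$. The second gives $O(N^{-2})$, by (11) applied to a primitive of $\phi''f+\phi'g$.

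Since $\phi'(0)=\phi'(\pi)=0$, we have $F(\delta)=O(\delta^2)$ and $F(\pi+\delta)=F(\pi)+O(\delta^2)$. So $(K*F)(0)=O(N^{-2})$ and $(K*F)(\pi)=F(\pi)+O(N^{-2})$. Both estimates follow. ∎

**Theorem 5.** *Let Assumption 1 hold.*

1. *Suppose that all arcs are $\alpha$-regular and $m\alpha\ge1$. For every feasible trajectory $w$ and every $N\ge1$, there is $w_N=(x_N,u_N)\in\mathbb W_N$ with*
$$\mathcal L(w_N)\le CN^{-2},\qquad|J(w_N)-J(w)|\le CN^{-2},\qquad\|x_N-x\|_\infty\le CN^{-1}.\tag{13}$$
2. *Without any condition of regularity or on $m$, if $\mathcal L(w^\circ)\le-\mu<0$, then some $w_N^\circ\in\mathbb W_N$ satisfies $\mathcal L(w_N^\circ)\le-\mu+C/N$.*

*Proof.* For 1), work on one arc $I=[\tau_-,\tau_+]$ and take $W$ from Property 1. Define
$$\tilde w=(\tilde x,\tilde u):=K*w^\phi+K_1*W.$$
Since $w^\phi$ is even and $W$ is odd, $\tilde w$ is an even trigonometric polynomial of degree at most $N$. Since $L$ is affine in $w$, (8) gives
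$$L(\phi(\theta),\tilde w(\theta))=\int_{-\pi}^\pi K(\delta)\,L\big(\phi(\theta),\,w^\phi(\theta-\delta)+W(\theta-\delta)\sin\delta\big)\,d\delta\le CN^{-2}.\tag{14}$$

We now restore the relation $\dot x=Eu$. Put
$$e:=\frac1{\tau_+-\tau_-}\int_0^\pi\phi'(\tilde u-u^\phi),\qquad u_N^\phi:=\tilde u-e,\qquad x_N(t):=x(\tau_-)+E\int_{\tau_-}^tu_N.$$
By (12), $e=O(N^{-2})$. By construction, $\int_Iu_N=\int_Iu$, so $x_N=x$ at both ends of $I$. The pieces therefore join into a trajectory $w_N\in\mathbb W_N$.

The first estimate in (12), with $f=u^\phi$ and $g=W^u$, gives $x_N^\phi=K*x^\phi+O(N^{-2})$. Since $W^x$ is Lipschitz, (11) gives $\tilde x=K*x^\phi+O(N^{-2})$. Hence
$$\|w_N^\phi-\tilde w\|_\infty\le CN^{-2}.\tag{15}$$
The first bound in (13) follows from (14) and (15). The second follows from (15) and the second estimate in (12), with $f=w^\phi$ and $g=W$. The third holds because $x^\phi$ is Lipschitz and $\int|\delta|K(\delta)\,d\delta\le C/N$.

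For 2), apply the same construction to $w^\circ$ with $W=0$. Estimate (15) still holds. The value of $L$ under the integral in (14) is at most $-\mu+C|\delta|$, so the integral is at most $-\mu+C/N$. ∎

### C. Solving COP with an error bound

We can now state the main result.

**Theorem 6.** *Let Assumption 1 hold and let the coefficients be piecewise analytic. Take the partition of Theorem 4, or any refinement of it, and an integer $m\ge1/\alpha$. There are $C$ and $N_0$ such that the following holds for $N\ge N_0$.*

1. *If $CN^{-2}\le\eta_N\le1$, then $\mathbf{COP}_N(\eta_N)$ has a solution. Every solution $\hat w_N$ satisfies $\mathcal L(\hat w_N)\le\eta_N$ and $J(\hat w_N)\le\hat J+CN^{-2}$. If $\eta_N\to0$, then $\operatorname{dist}(\hat w_N)\to0$.*
2. *If COP is strictly feasible, then $\mathbf{COP}_N(-e^{-N})$ has a solution. Every solution satisfies*
$$\mathcal L(\hat w_N)\le-e^{-N}\mathcal I,\qquad0\le J(\hat w_N)-\hat J\le CN^{-2},\qquad\operatorname{dist}(\hat w_N)\le\Omega(CN^{-2})\to0.\tag{16}$$
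3. *If COP is strictly feasible and some optimal solution is analytic on every arc, then 2) holds with $N^{-2}$ replaced by $e^{-\kappa N}$. This assertion holds for every $m\ge1$ and every partition on whose arcs the coefficients and that solution are analytic.*

*Proof.* Let $\hat w$ be optimal, and let $w_N$ be its approximation from Theorem 5. By (9), (13) and Property 2, $w_N$ is feasible for $\mathbf{COP}_N(\eta_N)$ when $C$ is large enough. Property 2 and Theorem 3 then give 1).

For 2), let $\xi_N=O(N^{-2})$ be a positive common upper bound for $\mathcal L(w_N)$ and $J(w_N)-\hat J$. For large $N$, Theorem 5 also gives $w_N^\circ\in\mathbb W_N$ with $\mathcal L(w_N^\circ)\le-\mu/2$. In particular, $|w_N^\circ|\le R$. Put
$$\lambda:=\frac2\mu\big(\xi_N+2\varepsilon_N+e^{-N}\big),\qquad w:=(1-\lambda)w_N+\lambda w_N^\circ.$$
For large $N$ we have $\lambda\le1$, and
$$\mathcal L(w)\le\xi_N-\lambda\mu/2=-e^{-N}-2\varepsilon_N,\qquad J(w)\le\hat J+\xi_N+2|c|R\lambda.$$
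By Property 2, $w$ is feasible for $\mathbf{COP}_N(-e^{-N})$, and every solution of that problem satisfies the first inequality in (16). Such a solution is feasible for COP, so its cost lies between $\hat J$ and $J(w)$. The last inequality in (16) follows from the definition of $\Omega$ and Theorem 3.

For 3), let $\hat w$ be analytic on every arc. Take $\tilde u:=(\hat u^\phi)_{b(N)}$, and define $e$, $u_N$ and $x_N$ as in the proof of Theorem 5. Then $w_N\in\mathbb W_N$ and $\|w_N-\hat w\|_\infty\le Ce^{-\kappa N}$. Repeat the proof of 2) with $\xi_N=Ce^{-\kappa N}$. ∎

The first inequality in (16) includes $\hat{\mathcal P}_N>0$. Thus any stability or performance property certified by the strict TBLMI holds for the computed solution itself.

**Remark 1** (explicit arcs). Consider any partition on whose arcs the coefficients are analytic. Suppose that, for some optimal $w$, each component of $u$ either is Lipschitz on every arc or has a coefficient that is constant on every arc. Then 1) and 2) hold for this partition and any $m\ge1$.

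Indeed, take $W=0$ in the proof of Theorem 5. The function $G:=\phi'\,\partial_tL(\phi,w^\phi)$ is Lipschitz, and the value of $L$ under the integral in (14) is at most $G(\theta-\delta)\sin\delta+C\delta^2$. So (14) follows from (11). This covers the Lyapunov and bounded real inequalities and their polytopic versions, where $u=\dot P$ has constant coefficients.

**Remark 2** (general arcs). For general analytic coefficients, Theorem 4 is an existence statement. Suppose instead that the coefficients are piecewise polynomial and that all data, including the breakpoints, are algebraic numbers. For $\alpha=1/m$, the conclusion of Step 1 is then a semialgebraic condition on $(\tau,\rho)$. One can enumerate $m$ and the number of intervals, and find the cover of Step 3 by quantifier elimination. We claim no complexity bound for this procedure, which is independent of $N$ and of the cost.

We next drop piecewise analyticity. Let $L^{(p)}$ be obtained from $L$ by replacing each $L_i$ by $(L_i)_{b(p)}$. A bar denotes the mean over a period. Put
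$$e_p(t):=|L_0-(L_0)_{b(p)}|+R\sum_{i\ge1}|L_i-(L_i)_{b(p)}|,$$
$$\lambda_p:=(\bar e_p+1/p)^{-1/2},\qquad R_p:=2+\|e_p\|_\infty+\|(L_0)_{b(p)}\|_\infty.$$
With an extra scalar unknown $v(t)$, consider
$$\min\ J(w)+\lambda_p\bar v\quad\text{subject to}\quad L^{(p)}(t,w)\le v,\quad0\le v\le R_p,\quad|w|\le R.\tag{17}$$
After the redundant bound $|(w,v)|\le R+R_p$ is added, this problem satisfies Assumption 1. Its coefficients are analytic, and $(w,v)=(0,R_p-1)$ is strictly feasible. So assertion 2) of Theorem 6 applies to it.

**Theorem 7.** *Suppose only that Assumption 1 holds. For every $\epsilon>0$, all large $p$, and all $N$ large enough depending on $p$, every solution $(w,v)$ of the finite problem $\mathbf{COP}_N(-e^{-N})$ associated with (17) satisfies $\operatorname{dist}(w)<\epsilon$. If the optimal Lyapunov operator $\hat{\mathcal P}$ is unique, then $\|\mathcal P-\hat{\mathcal P}\|_{\ell^2}<\epsilon$.*

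*Proof.* Fourier sums converge in $L^2$, so $\bar e_p\to0$, $\lambda_p\to\infty$ and $\lambda_p\bar e_p\to0$. If $\hat w$ is optimal for COP, then $(\hat w,e_p)$ is feasible for (17). By Theorem 6, for $N\ge N_0(p)$ every computed solution is feasible for (17) and satisfies
$$J(w)+\lambda_p\bar v\le\hat J+\lambda_p\bar e_p+1/p.$$
Consider any sequence of such solutions with $p\to\infty$. Since $v\ge0$ and $|J(w)|\le|c|R$, we get $\limsup J(w)\le\hat J$ and $\bar v\to0$. Moreover, $L(t,w(t))\le v(t)+e_p(t)$ a.e. Theorem 3 gives $\operatorname{dist}(w)\to0$, which proves the claim. ∎

### D. Optimality of the exponent

**Theorem 8.** *For every integer $k\ge1$, there is a strictly feasible COP with piecewise polynomial coefficients, satisfying Assumption 1, with the following property. Every feasible trajectory whose component $x_1$ changes sign at most $M$ times per period satisfies*
$$J(w)-\hat J\ge\tfrac16\big(1+(M+1)\pi\big)^{-2-2/k}.\tag{18}$$

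*Proof.* Take $T=2$, $z=x_1+\mathsf jx_2$, $u=(\dot x_1,\dot x_2,v)$ and $R=2k+4$. Minimize the mean of $v$ subject to $|w|\le R$ and $|r|\le v$, where
$$r:=\begin{cases}t^{k+1}\dot z-\big((k+1)t^k-\mathsf jk\big)z,&0<t<1,\\[2pt](z-2+t,\ \dot z+1),&1<t<2.\end{cases}$$
The inequality $|r|\le v$ is an LMI of the same form as the block in Assumption 1. The choice $z=0$, $v=2$ is strictly feasible. Define
$$\hat z(t):=t^{k+1}e^{\mathsf j(t^{-k}-1)}\ \text{ on }(0,1],\qquad\hat z(t):=2-t\ \text{ on }[1,2].$$
This function extends to a periodic Lipschitz function, with $|\hat z|\le1$, $|\dot{\hat z}|\le2k+1$ and $r=0$. Hence $\hat J=0$.

Let $w$ be feasible and put $g:=\int_0^2v=2J(w)$. The constraint on $[1,2]$ gives
$$|z(1)-1|\le\int_1^2\big(|z-2+t|+|\dot z+1|\big)dt\le\sqrt2\,g.$$
On $(0,1]$, put $y:=z/\hat z$. Then $r=t^{k+1}\hat z\,\dot y$, so $|\dot y|\le t^{-2k-2}v$. Therefore
$$|y(t)-1|\le\sqrt2\,g+t^{-2k-2}g\le3g\,t^{-2k-2}.$$
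At $t_i:=(1+i\pi)^{-1/k}$, we have $\hat z(t_i)=(-1)^it_i^{k+1}$. If $3g<t_{M+1}^{2k+2}$, then $\operatorname{Re}y(t_i)>0$ for $i=0,\dots,M+1$. So $x_1(t_i)$ has the sign $(-1)^i$, and $x_1$ changes sign at least $M+1$ times. Hence $3g\ge t_{M+1}^{2k+2}$, which is (18). ∎

For any fixed partition and any fixed $m$, the elements of $\mathbb W_N$ have $M=O(N)$. The same holds for trigonometric polynomials, rational functions and splines with $O(N)$ coefficients, whatever their knots or poles, and after any monotone change of time. Since $k$ is arbitrary, none of these families gives feasible solutions with cost error $O(N^{-2-\epsilon})$ on the whole class of Theorem 6, for any $\epsilon>0$.

## VI. Illustrative Examples

In the first two examples, the system matrices $A$, $B$, $B_w$ and the state weight $Q$ are piecewise analytic. We assume that $Q\ge q_0>0$ and that the control weight is $Id$. We partition at the breakpoints of these entries, take $m=1$, and choose $R$ large.

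### A. Harmonic LQR

Following [1], maximize $tr_0\,\mathcal P$ subject to $P\ge0$ and
$$\begin{pmatrix}\dot P+A^\top P+PA+Q&PB\\ B^\top P&Id\end{pmatrix}\ge0.\tag{19}$$
A small positive multiple of $Id$ is strictly feasible. Assume that $(A,B)$ is stabilizable. The equation
$$\dot P+A^\top P+PA-PBB^\top P+Q=0$$
then has a stabilizing periodic solution $\hat P\ge0$ [17]. It satisfies (19). It is analytic on each arc, since it solves an analytic differential equation there.

Let $P$ be feasible, and put $D:=\hat P-P$ and $A_c:=A-BB^\top\hat P$. Restricting (19) to vectors $(y,-B^\top\hat Py)$ and subtracting the Riccati equation gives
$$\dot D+A_c^\top D+DA_c\le0.$$
With $\Phi$ the transition matrix of $A_c$, it follows that
$$D(s)\ge\Phi(t,s)^\top D(t)\Phi(t,s)\qquad(s\le t).$$
Letting $t\to\infty$ shows that $D\ge0$, so $\hat P$ is the unique optimal solution. The same inequality gives $|D(t)|\le C\operatorname{tr}D(s)$ for $t-T\le s\le t$. Averaging over $s$ yields $\Omega(\epsilon)\le C\epsilon$. By assertion 3) of Theorem 6,
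$$\|\hat{\mathcal P}_N-\hat{\mathcal P}\|_{\ell^2}\le Ce^{-\kappa N},$$
and the same bound holds for the feedback gain $B^\top\hat P_N$.

For comparison, suppose that an entry $f$ of $\hat P$ has a corner at $\tau$. This happens, for instance, if $Q$ jumps while $A$ and $B$ are continuous. Then every $q$-banded operator is at distance at least $\kappa/q$ from $\hat{\mathcal P}$. We recall the classical argument.

Suppose that $q\|f-g_q\|_\infty\to0$ along a sequence of trigonometric polynomials $g_q$ of degree at most $q$, with $q\to\infty$. Put $h_q(y):=q\big(g_q(\tau+y/q)-f(\tau)\big)$. Bernstein's inequality gives $\|h_q''\|_\infty\le\omega\|h_q'\|_\infty$. Taylor's formula with step $1/\omega$ then gives
$$\|h_q'\|_\infty\le\operatorname{Lip}(f)+o(1)+\tfrac12\|h_q'\|_\infty.$$
So the $h_q''$ are uniformly bounded. But $h_q$ converges pointwise to a function with a corner, which is impossible.

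In this case, accuracy $\epsilon$ in operator norm requires at least of order $1/\epsilon$ phasors with a banded unknown, whatever $p$ and $r$ are. The folded scheme needs $O(\log(1/\epsilon))$.

### B. Harmonic $H_\infty$ state feedback

Consider the minimization of $\gamma$ in the state feedback TBLMI of [1], with the above weights and no direct feedthrough of the disturbance. For $\gamma>0$, a Schur complement puts its constraints in the form
$$P\ge0,\qquad\dot P\ge\mathcal R_\gamma(P)+\gamma^{-1}(S+\gamma B^\top)^\top(S+\gamma B^\top),$$
$$\mathcal R_\gamma(X):=AX+XA^\top+\gamma^{-1}\big(XQX+B_wB_w^\top\big)-\gamma BB^\top.$$
Assume that the TBLMI is strictly feasible and that the infimum $\hat\gamma$, taken without the bound $R$, is positive. We show that a piecewise analytic optimal solution exists.

Given a feasible $(P,S,\gamma)$, choose $\lambda$ so large that $P(0)\le\lambda$ and $\mathcal R_\gamma(\lambda Id)\ge0$. Solve $\dot X=\mathcal R_\gamma(X)$ backward from $X(0)=\lambda Id$. Each of $X-P$ and $\lambda Id-X$ satisfies a linear inequality $\dot D\le MD+DM^\top$ with $D(0)\ge0$, so both remain positive semidefinite backward in time. Thus $X$ exists for all $t\le0$, with $P\le X\le\lambda$. By the same comparison, $X(t-kT)$ decreases with $k$. Its limit is a periodic solution $X_\gamma\ge0$.

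Since $Q\ge q_0$, averaging the trace of the equation bounds $X_\gamma$ in $L^2$, uniformly for $\gamma$ near $\hat\gamma$. The equation then bounds $\dot X_\gamma$ in $L^1$, and hence both $X_\gamma$ and $\dot X_\gamma$ in $L^\infty$. A subsequence converges, as $\gamma\to\hat\gamma$, to a periodic solution $X_{\hat\gamma}\ge0$.

The triple $(X_{\hat\gamma},-\hat\gamma B^\top,\hat\gamma)$ is optimal and analytic on each arc. Theorem 6 therefore gives
$$0\le\hat\gamma_N-\hat\gamma\le Ce^{-\kappa N}.$$
The computed solution satisfies the strict TBLMI, so the gain $\hat S_N\hat P_N^{-1}$ is stabilizing and guarantees the level $\hat\gamma_N$.

### C. Analytic entries with a nonsmooth solution

A partition can be needed even when the entries have no singularity. Take $T=2\pi$ and $R=5$, and minimize $tr_0\,\mathcal P$ over scalar $P\ge0$ and $S$ subject to
$$|\dot P|\le1,\qquad|S|\le2,\qquad P+S\sin t\ge2.$$
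The pair $P=3$, $S=0$ is strictly feasible. Every feasible $P$ satisfies $P(0)\ge2$ and $P(\pi)\ge2$. Hence
$$P(t)\ge\hat P(t):=2-\min_{k\in\mathbb Z}|t-k\pi|.$$
The function $\hat P$ is feasible with $S=2\operatorname{sign}(\sin t)$, so it is optimal.

Suppose that $P$ is feasible and $q$-banded, with $q\ge1$. Bernstein's inequality gives $|\ddot P|\le q$. By symmetry we may assume $\dot P(0)\ge0$. Then $P(1/q)\ge2-1/(2q)$, and so $P-\hat P\ge1/(2q)$ on $[1/q,\pi/2]$. Consequently,
$$tr_0\,\mathcal P-tr_0\,\hat{\mathcal P}\ge\frac{\pi-2}{8\pi q}.$$
This applies to the fully banded problem $\mathbf{COP}_{p,q}$ of [1] for every $p\ge1$. Folding at the multiples of $\pi/2$ gives an exponentially small cost error, by assertion 3) of Theorem 6.

## VII. Conclusion

For bounded, strictly feasible TBLMI problems with piecewise analytic entries, folding the period before banding gives finite programs whose solutions are exactly feasible and optimal up to $O(N^{-2})$. Their Lyapunov operators converge in operator norm to the optimal set. The exponent 2 is the best possible on this class for unknowns with $O(N)$ sign changes, and the rate is exponential when an optimal solution is analytic on each arc. An efficient way to locate the arcs, outside the cases of Remark 1 and Section VI, remains to be found.
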